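\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[The Critical GI/G/1 Busy Period and BRAVO]{Short Proofs of the Critical GI/G/1 Busy Period Asymptotics and BRAVO under Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nazarathy and Palmowski found the exact $x^{-1/2}$ tail asymptotics of the busy period of a critical, non-deterministic GI/G/1 queue with finite second moments. We give a direct proof. It differentiates the Wiener--Hopf factorisation at the origin, solves two equations for the Laplace transform of the busy period, and applies Karamata's Tauberian theorem. It needs no Spitzer series, no central limit theorem, no asymptotics for the number of customers served and no theorem on random sums.

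We also give a short proof of their second theorem, the BRAVO formula (Balancing Reduces Asymptotic Variance of Outputs) for the critical single-server queue started by an arrival to an empty system. This proof needs second moments only, in place of $2+\epsilon$ moments.
\end{abstract}

\maketitle

\section{Introduction}

We consider a first-come first-served GI/G/1 queue whose first customer arrives at time $0$ and finds the system empty. Customer $n$ needs $V_n$ units of service, and customer $n+1$ arrives $U_n$ time units after customer $n$. The sequences $\{U_n\}$ and $\{V_n\}$ are i.i.d., strictly positive and independent of each other. We are interested in the length $B$ of the first busy period and in the number $D(t)$ of departures in $[0,t]$.

Throughout, the queue is \emph{critical} and has finite second moments:
\begin{equation}\label{critical}
\E U_1=\E V_1=\lambda^{-1},\qquad \E U_1^2<\infty,\qquad \E V_1^2<\infty .
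\end{equation}
The squared coefficients of variation are $c_a^2:=\lambda^2\Var U_1$ and $c_s^2:=\lambda^2\Var V_1$.

Unless the queue is deterministic, $\Prob(B>x)$ then decays like a constant times $x^{-1/2}$. Zwart \cite{Zwart} treated the M/G/1 case, and Nazarathy and Palmowski \cite[Thm.~2.1]{NP} obtained the general result. Their proof, the only one for the general case that we know of, goes through the number $N$ of customers served in the busy period. It is brief because it combines three substantial theorems. The first is Spitzer's theorem that the series $\sum_n n^{-1}(\Prob(S_n>0)-\frac12)$ of the associated random walk converges and determines the mean ladder heights \cite[Sec.~XVIII.5]{Feller}. The second gives the tail of $N$ in terms of the same series, and rests on Sparre Andersen's identity and Karamata's Tauberian theorem \cite[Sec.~XII.7]{Feller}. The third, due to Robert and Segers \cite{RS}, carries the tail of $N$ over to the dependent random sum $B$. The tail of $N$ can also be reached through the functional central limit theorem and martingale estimates, as in Denisov and Wachtel \cite[Secs.~5--6]{DW}, but the passage from $N$ to $B$ is then still needed.

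Of these tools we keep only the Tauberian theorem. The Wiener--Hopf factorisation gives the \emph{product} of $1-\E e^{-\alpha B}$ and a dual quantity. Our observation is that its derivative in the space variable gives the asymptotic \emph{ratio} of the same two quantities, and this determines both.

The ingredients are classical. Fluctuation identities were applied to the GI/G/1 busy period by Kingman \cite{Kingman}; see also \cite{BKNZ}. The derivation of the factorisation that we include is the usual time-reversal argument (\cite[Sec.~XII.2]{Feller}, \cite[Sec.~4]{DW}). Expanding the factorisation at the origin is the standard way to relate moments of ladder heights, and formula \eqref{product} below is well known (\cite[Ch.~XVIII]{Feller}, \cite[Ch.~X]{Asmussen}).

One motivation in \cite{NP} was the BRAVO effect, that is, the appearance of the factor $1-2/\pi$ in the asymptotic variance of $D(t)$ at criticality. Al Hanbali, Mandjes, Nazarathy and Whitt \cite{AMNW} derived it from the diffusion limit of Iglehart and Whitt \cite{IW}, subject to a uniform integrability condition. They verified that condition under fourth moments and a hypothesis on the tail of $B$. Their estimates were adapted to $2+\epsilon$ moments in \cite[Thm.~3.1]{NP}. We follow the same plan of a weak limit plus uniform integrability, but apply it to the departure epochs. Busy periods then play no role, and \eqref{critical} suffices. We do not consider multi-server queues.

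Section~\ref{sec:busy} proves the busy period asymptotics and reads off the cases with exponential inter-arrival or service times. Section~\ref{sec:bravo} proves the BRAVO formula.

\section{Busy Period}\label{sec:busy}

Put $\xi_n:=V_n-U_n$ and
\[
S_n:=\xi_1+\dots+\xi_n,\qquad T_n:=V_1+\dots+V_n,\qquad S_0=T_0=0 .
\]
Thus $\E\xi_1=0$ and $\sigma^2:=\E\xi_1^2=(c_a^2+c_s^2)/\lambda^2$. In this section we assume $\sigma>0$. This excludes only the D/D/1 queue, for which the constant in the theorem is undefined. A non-degenerate random walk with mean zero oscillates \cite[Sec.~XII.2]{Feller}, so
\[
N:=\inf\{n\ge1:S_n\le0\}\quad\text{and}\quad N':=\inf\{n\ge1:S_n>0\}
\]
are almost surely finite. The busy period, the idle period that follows it, and their dual counterparts are
\[
B:=T_N,\qquad I:=-S_N,\qquad B':=T_{N'},\qquad H:=S_{N'} .
\]

We write $f\sim g$ if $f/g\to1$. We use Karamata's Tauberian theorem in the following form \cite[Sec.~XIII.5, Thm.~4]{Feller}: if $u:[0,\infty)\to[0,1]$ is non-increasing and $0<\kappa<\infty$, then
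\begin{equation}\label{tauber}
\int_0^\infty e^{-\alpha x}u(x)\,dx\sim\frac{\kappa}{\sqrt\alpha}\quad(\alpha\downarrow0)
\qquad\Longrightarrow\qquad
u(x)\sim\frac{\kappa}{\sqrt{\pi x}}\quad(x\to\infty).
\end{equation}

\begin{theorem}[{\cite[Thm.~2.1]{NP}}]\label{thm:busy}
Assume \eqref{critical} and $c_a^2+c_s^2>0$. Then $0<\E I<\infty$ and, as $x\to\infty$,
\[
\Prob(B>x)\sim \E I\,\sqrt{\frac{2\lambda}{\pi(c_a^2+c_s^2)}}\;x^{-1/2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: factorise.} For $\alpha>0$ and real $\theta$ we have
\begin{equation}\label{WH}
\big(1-\E e^{-\alpha B-\ii\theta I}\big)\big(1-\E e^{-\alpha B'+\ii\theta H}\big)
=1-\E e^{-\alpha V_1+\ii\theta\xi_1}.
\end{equation}
To see this, let $Z_n:=e^{-\alpha T_n+\ii\theta S_n}$ and $G:=\sum_{n\ge0}\E[Z_n;N>n]$. The series converges absolutely, since $\E|Z_n|=(\E e^{-\alpha V_1})^n$. Taking expectations in $1-Z_N=\sum_{n\ge0}(Z_n-Z_{n+1})\mathbf 1_{\{N>n\}}$ gives
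\[
1-\E Z_N=(1-\E Z_1)\,G .
\]
Now reverse the order of the first $n$ pairs $(U_k,V_k)$. This preserves their joint law and the value of $Z_n$. It turns the event $\{N>n\}$ into the event that $n$ is a record time, meaning that $S_n>S_k$ for all $0\le k<n$. So $G$ is the expected sum of $Z_n$ over all record times, $0$ included. The blocks of pairs between successive record times are independent copies of the first block, which ends at $N'$. Hence $G=\sum_{j\ge0}(\E Z_{N'})^j=1/(1-\E Z_{N'})$, and \eqref{WH} follows.

\smallskip
\emph{Step 2: differentiate.} For $k=1,2$ define the non-negative functions of $\alpha$
\[
p:=1-\E e^{-\alpha B},\quad q:=1-\E e^{-\alpha B'},\quad
p_k:=\E[I^ke^{-\alpha B}],\quad q_k:=\E[H^ke^{-\alpha B'}].
\]
Since $I\le|\xi_N|$ and $H\le|\xi_{N'}|$, both $p_2$ and $q_2$ are at most $\sum_{n\ge1}\E[\xi_n^2e^{-\alpha T_{n-1}}]$, a convergent geometric series. We may therefore differentiate \eqref{WH} twice in $\theta$ under the expectations. At $\theta=0$, the identity and its first two derivatives read
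\begin{align}
pq&=1-\E e^{-\alpha V_1},\label{d0}\\
pq_1-p_1q&=\E[\xi_1e^{-\alpha V_1}],\label{d1}\\
pq_2+2p_1q_1+p_2q&=\E[\xi_1^2e^{-\alpha V_1}].\label{d2}
\end{align}
As $\alpha\downarrow0$ we have $p_1\uparrow\E I$ and $q_1\uparrow\E H$. Both limits are positive, because $H>0$ and because $I>0$ on $\{\xi_1<0\}$. By \eqref{d2}, $2p_1q_1\le\sigma^2$, so both are also finite. Letting $\alpha\downarrow0$ in \eqref{WH}, dividing by $\theta^2$ and then letting $\theta\to0$, we obtain
\begin{equation}\label{product}
\E I\,\E H=\sigma^2/2 .
\end{equation}

\smallskip
\emph{Step 3: solve for $p$.} Since $\E\xi_1=0$, the right side of \eqref{d1} equals $\E[\xi_1(e^{-\alpha V_1}-1)]$. Its modulus is at most $\alpha\,\E|\xi_1V_1|=O(\alpha)$. Multiply \eqref{d1} by $p/\alpha$ and substitute \eqref{d0}. As $\alpha\downarrow0$ we have $p\to0$, and so
\[
\frac{p^2}{\alpha}\,q_1=p_1\,\frac{1-\E e^{-\alpha V_1}}{\alpha}+O(p)\longrightarrow\frac{\E I}{\lambda}.
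\]
Thus $p^2/\alpha\to\E I/(\lambda\,\E H)$. Since $\int_0^\infty e^{-\alpha x}\Prob(B>x)\,dx=p/\alpha$, the Tauberian theorem \eqref{tauber} gives
\begin{equation}\label{ratio}
\Prob(B>x)\sim\sqrt{\frac{\E I}{\E H}}\;\frac1{\sqrt{\pi\lambda x}} .
\end{equation}
By \eqref{product}, $\E I/\E H=2\lambda^2(\E I)^2/(c_a^2+c_s^2)$, so this is the assertion.
\end{proof}

The special cases listed in \cite{NP} are immediate from \eqref{product} and \eqref{ratio}. For M/G/1, lack of memory gives $\E I=1/\lambda$, and hence
\[
\Prob(B>x)\sim\sqrt{\frac{2}{(1+c_s^2)\pi\lambda x}} .
\]
For GI/M/1 it gives $\E H=1/\lambda$, and hence
\[
\Prob(B>x)\sim\sqrt{\frac{1+c_a^2}{2\pi\lambda x}} .
\]
For M/M/1 both expressions reduce to $(\pi\lambda x)^{-1/2}$.

\section{BRAVO}\label{sec:bravo}

The next theorem is \cite[Thm.~3.1]{NP} with second moments in place of $2+\epsilon$ moments. Its proof takes only the notation $S_n$, $T_n$ and $\sigma$ from Section~\ref{sec:busy}. We use Donsker's theorem, Doob's $L^2$ inequality and the following fact \cite[Sec.~3]{Billingsley}: non-negative integrable random variables that converge in law to an integrable limit are uniformly integrable (UI) if and only if their means converge to the mean of the limit. The weak limit in Step~1 is due to \cite{IW}, and the value of its variance in Step~3 to \cite{AMNW}; see also \cite{GW}. We derive both, to keep the proof self-contained.

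\begin{theorem}\label{thm:bravo}
For the GI/G/1 queue started by an arrival to an empty system at time $0$, assumption \eqref{critical} implies
\[
\lim_{t\to\infty}\frac{\Var D(t)}{\E D(t)}=(c_a^2+c_s^2)\Big(1-\frac2\pi\Big).
\]
\end{theorem}

\begin{proof}
Choose the time unit so that $\lambda=1$ and thus $\sigma^2=c_a^2+c_s^2$. If $\sigma=0$, then $D(t)$ is deterministic and the claim is trivial, so let $\sigma>0$. The departure epochs satisfy $d_n=\max(d_{n-1},U_1+\dots+U_{n-1})+V_n$ with $d_0:=0$. By induction, for $n\ge1$,
\begin{equation}\label{dep}
d_n=T_n+\max_{0\le k<n}(-S_k).
\end{equation}
Moreover, $D(t)\ge n$ if and only if $d_n\le t$. Put $Y_t:=(t-D(t))/\sqrt t$.

\smallskip
\emph{Step 1: the weak limit.} By Donsker's theorem, the diffusively scaled walk $(T_k-k,\,-S_k)$ converges in law to a driftless planar Brownian motion $(X,W)$ on $[0,1]$ with
\[
\Var X_1=c_s^2,\qquad \Var W_1=\sigma^2,\qquad \Cov(X_1,W_1)=-c_s^2 .
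\]
By \eqref{dep} and continuous mapping, $(d_n-n)/\sqrt n$ converges in law to
\[
Y:=X_1+M,\qquad\text{where } M:=\max_{0\le u\le1}W_u .
\]
Let $y$ be a continuity point of the law of $Y$, and let $n=\lceil t-y\sqrt t\,\rceil$. Then $(t-n)/\sqrt n\to y$, so $\Prob(Y_t\le y)=\Prob(d_n\le t)\to\Prob(Y\le y)$. Thus $Y_t$ also converges in law to $Y$.

\smallskip
\emph{Step 2: uniform integrability.} Let $J_k$ be any random walk with mean zero and finite variance. The sequence $J_n^2/n$ is UI, by the central limit theorem and the fact quoted above. For $K>0$, Doob's inequality for the submartingale $(|J_k|/\sqrt n-K)_+$, $k\le n$, gives
\[
\E\Big(\max_{k\le n}\frac{|J_k|}{\sqrt n}-K\Big)_+^2\le4\,\E\Big(\frac{|J_n|}{\sqrt n}-K\Big)_+^2 .
\]
The right side tends to $0$ as $K\to\infty$, uniformly in $n$. Since $x^2\le4(x-K)_+^2$ for $x\ge2K$, we recover the standard fact that $\max_{k\le n}J_k^2/n$ is UI. Consequently $R_n^2/n$ is UI, where
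\[
R_n:=\max_{k\le n}|T_k-k|+\max_{k\le n}|S_k| .
\]
By \eqref{dep}, $|d_k-k|\le R_n$ for $0\le k\le n$.

Now take $t\ge1$ and $n=\lceil2t\rceil$. If $D(t)<n$, then $d_{D(t)}\le t<d_{D(t)+1}$ yields $|t-D(t)|\le R_n+1$. Therefore
\begin{equation}\label{dom}
Y_t^2\le\frac{(R_n+1)^2}{t}+D(t)^2\,\mathbf 1_{\{D(t)\ge n\}} .
\end{equation}
The first term is UI over $t\ge1$. For the second, fix $\alpha>0$ so small that $r:=e^{\alpha/2}\,\E e^{-\alpha V_1}<1$, which is possible because $\E V_1=1$. If $D(t)=k\ge n$, then $T_k\le d_k\le t\le k/2$, and $\Prob(T_k\le k/2)\le r^k$ by Markov's inequality. So the second term in \eqref{dom} has mean at most $\sum_{k\ge n}k^2r^k$, which tends to $0$.

It follows that $Y_t^2$ is UI along every sequence $t\to\infty$. By Step~1, the first two moments of $Y_t$ converge to those of $Y$. Hence $\E D(t)\sim t$ and $\Var D(t)/t\to\Var Y$.

\smallskip
\emph{Step 3: the variance of $Y$.} By time reversal, $M-W_1$ has the same law as $M$. Equating their variances gives $\Cov(W_1,M)=\sigma^2/2$. The variable $X_1+(c_s^2/\sigma^2)W_1$ is jointly Gaussian with $W$ and uncorrelated with every $W_u$, so it is independent of $M$. Thus $\Cov(X_1,M)=-c_s^2/2$, and
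\[
\Var Y=c_s^2+2\Cov(X_1,M)+\Var M=\Var M .
\]
By the reflection principle $M$ has the law of $|W_1|$, whose variance is $\sigma^2(1-2/\pi)$.
\end{proof}

\end{document}
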